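# Online Conformal Selection Until the Positions Are Filled

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Conformal Selection with Accept-to-Reject Changes (OCS-ARC; Liu et al. 2025) selects candidates irreversibly and keeps the false discovery rate (FDR) below $q$ at every fixed timestep. One of its motivating applications, recruitment, ends at a random time: when $m$ positions are filled. We determine how much of the guarantee survives. For every quota $m$, the FDR can exceed $q$. Stopping at the first selection is, up to $O(q^{3/2})$, as harmful as choosing the worst timestep with knowledge of all labels. At $q=0.1$ it can give an FDR of $0.29$. If each candidate is unqualified with probability at least $\beta$, the worst-case FDR is
$$q\log_+\frac{1}{m\max(q,\beta)}+O(q),$$
so pools with fewer unqualified candidates are more dangerous. The cause is overshoot of the quota through the waitlist. Capping the shortlist at $b\le 1/q$ gives a worst-case FDR of exactly $q(1+\frac1{m+1}+\dots+\frac1b)$, and the cap $b=m$ restores control for every $m$.

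## 1 Introduction

Conformal selection (Jin and Candès 2023) turns a black-box predictor into a shortlist with FDR control. Liu et al. (2025) adapt it to streams using the online Benjamini–Hochberg (BH) procedure of Fischer, Xu and Ramdas (2024). Their method, OCS-ARC, never withdraws a selection, but it may promote candidates from a waitlist.

Their theorems concern a timestep fixed in advance, whereas their recruitment example runs until the vacancies are filled. Earlier results point in opposite directions on whether this matters:

- Stopping after a prescribed number of discoveries is harmless for standard procedures without a waitlist (Foster and Stine 2008; Fisher 2024).
- For online BH, a stopping time tailored to the null $p$-values can raise the FDR to about $q\log(1/q)$ (Fischer, Xu and Ramdas 2024). A quota is not tailored to anything, since it looks only at the size of the shortlist.

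In this work, we show that the guarantee of OCS-ARC cannot be extended to quotas, and we measure the failure. A quota of one attains the worst case over all data-dependent times, including the second-order term. Even with the score, constant threshold and weight family of the original experiments, the FDR can approach $2q-q^2$, and no trimming of the shortlist helps.

Quotas are nevertheless milder than general stopping times. If a constant fraction of candidates is unqualified, the logarithm disappears for quotas, although it remains for other stopping times. The proof is a Littlewood–Offord argument for near ties in the BH criterion. We also give a simple repair with finite-sample validity.

## 2 Preliminary

**Problem setup.** We have calibration data $(X_i,Y_i)_{i\le n}$, test data $(X_{n+t},Y_{n+t})_{t\le T}$ and deterministic thresholds $c_t$. All pairs are i.i.d. unless stated otherwise. Candidate $t$ is *unqualified* if $Y_{n+t}\le c_t$. For a selection set $\mathcal R_t$, let $\mathrm{FDP}_t$ be its fraction of unqualified candidates, with $0/0=0$. Write $H_k=\sum_{i\le k}1/i$ and $\log_+x=\max(0,\log x)$.

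**Conformal $p$-values.** Let the score $V(x,y)$ be nondecreasing in $y$. Put $V_i=V(X_i,Y_i)$ and $\hat V_{n+t}=V(X_{n+t},c_t)$. With independent uniform variables $U_t$, define
$$p_t=\frac{\#\{i\le n:V_i<\hat V_{n+t}\}+U_t\,(1+\#\{i\le n:V_i=\hat V_{n+t}\})}{n+1}.$$
Liu et al. use two scores built from a predictor $\hat\mu$. RES is $y-\hat\mu(x)$, and CLIP is $1000\cdot\mathbf 1\{y>0\}-\hat\mu(x)$.

**OCS-ARC.** Fix $q\in(0,1)$ and weights $\gamma_t>0$ with $\sum_t\gamma_t\le1$. The original experiments use *geometric weights* $\gamma_t=(1-\rho)\rho^{t-1}$ with $\rho$ near 1. Define the *entry level* of candidate $j$ and the counts by
$$\ell_j=\min\{k\in\mathbb N^+:p_j\le q\gamma_jk\},\qquad C_t(k)=\#\{j\le t:\ell_j\le k\}.$$
Level $k$ is *feasible* at time $t$ if $C_t(k)\ge k$. Let $k_t$ be the largest feasible level, or $0$ if there is none. OCS-ARC selects $\mathcal R_t=\{j\le t:\ell_j\le k_t\}$. These sets are nested, and $|\mathcal R_t|=k_t$.

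An *instance* is a choice of $n$, $T$, data law, score, thresholds and weights.

**Definition 1.** The *quota time* $\tau_m$ is the first $t$ with $|\mathcal R_t|\ge m$, or $T$ if there is none. We write $\mathrm{FDR}(\tau_m)=\mathbb E[\mathrm{FDP}_{\tau_m}]$.

**Example 2 (a ladder).** Let $q=0.1$ and $m=1$. Candidate 1 is unqualified, has a uniform $p$-value and carries almost all the weight. Thus $\ell_1$ is nearly uniform on $\{1,\dots,10\}$. Candidates $t=2,\dots,10$ are qualified and have $\ell_t=t$. Without candidate 1, each of these levels ends up one short of feasibility.

The first selection therefore occurs at time $\ell_1$ and has size $\ell_1$. The FDR at time 10 is about $0.1$, but $\mathrm{FDR}(\tau_1)\approx H_{10}/10\approx0.29$.

## 3 Method

The example relies on promoting many waitlisted candidates at once. To isolate this effect, we define *OCS-ARC with cap* $b\ge m$:

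1. **Calibration:** compute $p_t$ and $\ell_t$ as above.
2. **Thresholding:** let $k_t$ be the largest feasible level not exceeding $b$, and select $\{j\le t:\ell_j\le k_t\}$.
3. **Stopping:** stop when at least $m$ candidates are selected, or at $T$.

Until it stops, this procedure also satisfies $|\mathcal R_t|=k_t$, because $C_t(b)$ grows by at most one per step.

**Theoretical guarantee.** We first give the exact cost of overshoot. The *exchangeability condition* of Liu et al. requires, for each $j$, that $V_1,\dots,V_n,V_{n+j}$ be exchangeable given $(\hat V_{n+l})_{l\ne j}$.

**Theorem 3.** *Under i.i.d. data or the exchangeability condition, OCS-ARC with cap $b$ satisfies*
$$\mathrm{FDR}(\tau_m)\le q\,(1+H_b-H_m).$$
*If $m\le b\le1/q$, i.i.d. instances with RES and geometric weights approach this value, with or without the cap.*

The proof is in Appendix B. The cap $b=m$ gives FDR at most $q$. It agrees with OCS-ARC before OCS-ARC reaches the quota, but may take longer to reach it.

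All remaining results concern the original, uncapped procedure. The next one compares the simplest quota with an observer who knows every label.

**Theorem 4.** *With suprema over all instances,*
$$qH_{\lfloor1/q\rfloor}\le\sup\mathrm{FDR}(\tau_1)\le\sup\mathbb E\Big[\max_{t\le T}\mathrm{FDP}_t\Big]\le qH_{\lfloor1/q\rfloor}+32q^{3/2}.$$

The proof is in Appendix C. As $q\to0$, both suprema equal $q(\log(1/q)+0.577\ldots+o(1))$.

One unexpectedly poor candidate breaks the ladder in Example 2. Our main theorem shows that every construction is fragile in this way.

**Theorem 5.** *Let $\beta\in(0,1)$, $\nu=\max(q,\beta)$ and $\Lambda=\log_+\frac1{m\nu}$. Over all instances with $\mathbb P(Y\le c_t)\ge\beta$ for every $t$,*
$$q(\Lambda-3)\le\sup\mathrm{FDR}(\tau_m)\le q(\Lambda+21).$$
*The lower bound holds with CLIP and the constant threshold $c_t=0$.*

The upper bound, which holds for every $n$, is proved in Appendix D. The lower bound is proved in Appendix E. That appendix also gives a stopping time whose FDR approaches at least $qH_{\lfloor\beta/q\rfloor}$ under the same assumption. The upper bound therefore does not extend to general stopping times.

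Large quotas reduce the excess but never remove it.

**Theorem 6.** *Let $W_m$ be the supremum of $\limsup_{n\to\infty}\mathrm{FDR}(\tau_m)$, with the rest of the instance held fixed as $n$ grows. If $P\sim\mathrm{Poisson}(qm)$, then*
$$q<\mathbb E\max\{q,\min(1,P/m)\}\le W_m\le q+\sqrt{q/m}.$$
*In particular, $W_m-q=\Theta(m^{-1/2})$ for fixed $q$. The lower bound holds with CLIP and $c_t=0$.*

The proof is in Appendix F. The lower bounds so far use specially chosen thresholds or weights. The last one needs neither.

**Theorem 7.** *Take CLIP, $c_t=0$ and geometric weights. For every $\varepsilon_0>0$ and all $\rho$ sufficiently close to $1$, some instance with $\mathbb P(Y>0)\le\varepsilon_0$ has*
$$\mathrm{FDR}(\tau_1)\ge2q-q^2-\varepsilon_0.$$
*The same bound holds for every rule that keeps a nonempty subset of $\mathcal R_{\tau_1}$ whenever that set is nonempty. The rule may use the data law, the calibration data and all test covariates.*

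The proof is in Appendix G.

**Remark 8.** These results do not contradict the fixed-time theorems of Liu et al. The lower bounds use large calibration sets. The constants 32 and 21 are not optimized, so those two upper bounds improve on $q(1+\log(1/q))$ only for small $q$.

**Extension to multivariate responses.** The upper bounds use monotonicity only to ensure $V_{n+t}\le\hat V_{n+t}$ for unqualified candidates. They therefore hold for the multivariate procedure mOCS-ARC with a regionally monotone score.

## 4 Numerical Examples

The table evaluates the lower bounds of Theorems 3 and 6 at $q=0.1$, rounded down. No simulation is involved.

| Quota $m$ | 1 | 2 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| Attainable FDR | 0.292 | 0.242 | 0.164 | 0.136 | 0.117 |

By inequality (2) below, no choice of time can exceed $0.331$. At $q=0.2$, the level of the original recruitment experiment, the first selection can have FDR $0.456$.

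## 5 Related work

The closest work is Fischer, Xu and Ramdas (2024, Theorems 3.4 and 3.5). Building on Su (2018), they bound the expected maximal FDP of online BH by $q(1+\log(1/q))$ under positive dependence. They show first-order sharpness as $q\to0$ with a stopping time adapted to the null $p$-values. We show that a fixed quota suffices, find the second-order term for conformal $p$-values, and identify when the logarithm occurs.

Foster and Stine (2008) control the marginal FDR at the time of a prescribed discovery. Fisher (2024) gives FDR guarantees at such times for LORD++ and SAFFRON. These procedures select one candidate at a time and cannot overshoot. Song, Jin and Candès (2026) give FDP bounds that hold simultaneously over conformal $p$-value thresholds.

Several of our tools are standard. Lemma 9 combines arguments of Blanchard and Roquain (2008), Bates et al. (2023) and Jin and Candès (2023). Lemma 10 uses the conditional law of conformal $p$-values (Bates et al. 2023; Gazin, Blanchard and Roquain 2024). The harmonic estimate follows Benjamini and Yekutieli (2001). The use of antichains for anti-concentration is due to Erdős (1945).

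## 6 Conclusion

The waitlist in OCS-ARC can invalidate its FDR guarantee when selection ends at a quota. We determined the worst-case loss to within $O(q)$ for every quota and every lower bound on the rate of unqualified candidates. For caps up to $1/q$ we determined it exactly. Capping the level at the quota restores the guarantee under both of the original assumptions. The best additive constant in Theorem 5 remains open.

## Appendix A: Two standard lemmas

Define the oracle value $p_j^*$ by replacing $\hat V_{n+j}$ with $V_{n+j}$ in $p_j$, and let $\ell_j^*$ be its entry level. For unqualified $j$ we have $p_j^*\le p_j$, so $\ell_j^*\le\ell_j$. For real $y>0$, put
$$N(y)=\#\{j\le T:p_j^*\le q\gamma_jy\}.$$

**Lemma 9.** *Under the exchangeability condition, which includes the i.i.d. case, $p_j^*$ is uniform. If $K>0$ is a nonincreasing function of $(p_l)_{l\ne j}$ and $c>0$, then*
$$\mathbb E\big[\mathbf 1\{p_j^*\le cK\}/K\big]\le c.$$
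*For i.i.d. data, the same holds with $(p_l^*)_{l\ne j}$ in place of $(p_l)_{l\ne j}$.*

*Proof.* Condition on the multiset $\{V_1,\dots,V_n,V_{n+j}\}$ and on the test scores and uniform variables defining the other $p$-values. Then $V_{n+j}$ is a uniformly chosen member of the multiset. Hence $p_j^*$ is uniform, and $V_{n+j}$ is a nondecreasing function of it.

Removing a larger member leaves a smaller calibration sample in the coordinatewise order, so the other $p$-values are nondecreasing in $V_{n+j}$. Thus $K=\kappa(p_j^*)$ with $\kappa$ nonincreasing. The set $\{p:p\le c\kappa(p)\}$ is an interval from $0$ to some $x$, and $\kappa\ge x/c$ on it. The conditional expectation is at most $c$. ∎

**Lemma 10.** *For i.i.d. data there is a function $M\ge1$ of the calibration data $\mathcal D$ such that $\mathbb EM^2\le8$ and $\mathbb P(p_j^*\le x\mid\mathcal D)\le Mx$ for all $x\ge0$ and all $j$.*

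*Proof.* Suppose first that the score has a continuous distribution function $F$. Let $\xi_1<\dots<\xi_n$ be the ordered values $F(V_i)$, with $\xi_0=0$ and $\xi_{n+1}=1$. The conditional distribution function of $p_j^*$ linearly interpolates the points $(k/(n+1),\xi_k)$. So we may take $M=\max_{1\le k\le n+1}(n+1)\xi_k/k$.

The terms of this maximum form a martingale as $k$ decreases. Its last term has second moment $2(n+1)/(n+2)$, so Doob's inequality gives $\mathbb EM^2\le8$.

In general, break ties with independent uniform marks. After averaging over the marks, the law of $p_j^*$ given $\mathcal D$ is unchanged. Replace $M$ by its conditional expectation given $\mathcal D$. ∎

In the lower bounds we fix everything except $n$ and let $n\to\infty$. In each construction, $p_t\to F(\hat V_{n+t})$ almost surely, and the limit almost surely avoids the boundaries $q\gamma_tk$. Entry levels therefore stabilize and FDRs converge. We work directly with these *limiting $p$-values*.

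## Appendix B: Proof of Theorem 3

**Upper bound.** Write $\tau=\tau_m$. Let $K_j$ be the minimum of $m$ and the value of $k_T$ computed after setting $p_j=0$. It is positive and nonincreasing in the other $p$-values.

If $j\in\mathcal R_\tau$, then $\ell_j\le k_T$, and setting $p_j=0$ leaves $k_T$ unchanged. Hence $K_j=\min(m,k_T)=\min(m,k_\tau)$. Splitting the unqualified selections by $\ell_j^*$ gives, for every integer $b\ge m$,
$$\mathrm{FDP}_\tau\le\underbrace{\sum_j\frac{\mathbf 1\{\ell_j^*\le K_j\}}{K_j}}_{Q_1}+\underbrace{\sum_j\frac{\mathbf 1\{m<\ell_j^*\le b\}}{\ell_j^*}}_{Q_2}+\underbrace{\sum_{j\in\mathcal R_\tau}\frac{\mathbf 1\{b<\ell_j^*\le k_\tau\}}{k_\tau}}_{Q_3}.\tag{1}$$
This holds with or without a cap.

Lemma 9 gives $\mathbb EQ_1\le q$. Since $\mathbb P(\ell_j^*=k)\le q\gamma_j$, we have $\mathbb EQ_2\le q(H_b-H_m)$. With cap $b$, $Q_3=0$.

**Lower bound.** Take $T=b$, so that the cap has no effect. Use geometric weights with small $\rho$. For $2\le t\le b$, let $a_t=1$ if $t\le m$ and $a_t=t$ otherwise. Put $x_t=q\gamma_t(a_t-\frac12)$. For small $\rho$ these numbers decrease in $t$ and are $O(\rho)$.

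Let $X$ be uniform on $[0,1]$ and $\hat\mu(x)=-x$, so that RES is $y+x$. Let $Y$ be independent of $X$ and supported on $\{0\}\cup\{-2t:2\le t\le b\}$, with $\mathbb P(Y\le-2t)=x_t$. Set $c_1=0$ and $c_t=1-2t$ for $t\ge2$.

For $t\ge2$ the limiting $p$-value is $x_t$, so $\ell_t=a_t$. Candidate 1 is always unqualified. As $\rho\to0$, $\mathbb P(\ell_1=k)\to q$ for every $k\le b$.

At any level $k\ge m$, the other candidates contribute $\min(k,t)-1$ to $C_t(k)$. If $\ell_1\le b$, the quota is therefore reached at time $\max(m,\ell_1)$, and everyone who has arrived is selected. The limiting FDR is at least $q+\sum_{k=m+1}^bq/k$. ∎

## Appendix C: Proof of Theorem 4

The first inequality follows from Theorem 3, and the second is immediate. For the third, every $\mathrm{FDP}_t$ is at most
$$Z=\min\Big\{1,\sup_{k\in\mathbb N^+}N(k)/k\Big\}.$$

If $Z>x$, weighted BH at level $q/x$ makes a rejection among the oracle $p$-values. Write the indicator of this event as a sum, over rejected indices, of one over the number of rejections. Applying Lemma 9 as for $Q_1$ gives
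$$\mathbb P(Z>x)\le q/x,\qquad\text{and hence}\qquad\mathbb EZ\le q(1+\log(1/q)).\tag{2}$$

The event $Z>x$ also implies that either $N(\lfloor1/x\rfloor)\ge1$, or $N(i/x)\ge i$ for some integer $i\ge2$. The first alternative has probability at most $q\lfloor1/x\rfloor$.

Given $\mathcal D$, the count $N(i/x)$ is a sum of independent indicators with mean at most $Mqi/x$. Thus
$$\mathbb P(N(i/x)\ge i\mid\mathcal D)\le\frac{(Mqi/x)^i}{i!}\le z^i,\qquad z=eMq/x.$$
Since $\min(1,\sum_{i\ge2}z^i)\le4z^2$, Lemma 10 bounds the probability of the second alternative by $237q^2/x^2$. Together with (2), this gives
$$\mathbb P(Z>x)\le q\lfloor1/x\rfloor+\min(q,237q^2/x^2).$$

Let $b=\lfloor1/q\rfloor$. Then $\int_q^1\lfloor1/x\rfloor\,dx=H_b-bq$, so
$$\mathbb EZ\le q+q(H_b-bq)+2\sqrt{237}\,q^{3/2}\le qH_b+32q^{3/2}.\qquad∎$$

## Appendix D: Upper bound in Theorem 5

Call $D_t(k)=k-C_t(k)$ the *deficit* of level $k$. A ladder needs higher levels to reach deficit 1 while lower levels remain at deficit 1. The next lemma shows that this is unlikely.

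**Lemma 11.** *Let $\ell_1,\dots,\ell_T$ be independent with values in $\mathbb N^+\cup\{\infty\}$. Let $u\in\mathbb N^+$ and $0<\theta\le1/4$. Suppose that $\mathbb P(\ell_i>5u)\ge\theta$ for all but at most $u$ indices. Put*
$$D_t^{\rm lo}=\min_{4u<k\le5u}D_t(k),\qquad D_t^{\rm hi}=\min_{k>5u}D_t(k).$$
*Then the event*
$$\mathcal E_u=\{\exists t:\ D^{\rm lo}_{t-1}=D^{\rm lo}_t=D^{\rm hi}_t=1<D^{\rm hi}_{t-1}\}$$
*has probability at most $2/\sqrt{\theta u}$.*

*Proof.* **Step 1: independent coins.** Call $i$ *regular* if $\mathbb P(\ell_i>5u)\ge\theta$. We can generate each regular $\ell_i$ from independent variables $f_i$ and $g_i>5u$ and an independent coin. With probability $\theta$ the index is *dropped* and $\ell_i=g_i$. Otherwise it is *kept* and $\ell_i=f_i$. Condition on all $f_i$, all $g_i$ and the irregular levels.

If $\mathcal E_u$ occurs at time $t$, then $C_{t-1}(5u)\ge4u$. So at least $3u$ regular indices $i\le t-1$ have $f_i\le5u$. Let $S_0$ be the first $3u$ regular indices with $f_i\le5u$. If there are fewer, the event is impossible.

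Let $S$ consist of $u$ members of $S_0$ with the smallest $f_i$, and put $k_*=\max_{i\in S}f_i$. By Chebyshev's inequality, at least $u$ members of $S_0\setminus S$ are kept, except with probability at most $3/(2u)\le1/\sqrt{\theta u}$. Condition on the coins outside $S$, and assume this good event.

**Step 2: only levels from $k_*$ upward matter.** Suppose $\mathcal E_u$ occurs at $t$, and let $s\in\{t-1,t\}$. Then $C_s(5u)\le5u-1$, and at least $u$ of the counted indices have level at least $k_*$. Hence $D_s(k)\ge2$ for $4u<k<k_*$. The equalities defining $\mathcal E_u$ therefore also hold with $D_s^{\rm lo}$ replaced by
$$D_s^*=\min\{D_s(k):4u<k\le5u,\ k\ge k_*\}.$$

**Step 3: a monotone gap.** The gap $G_s=D_s^{\rm hi}-D_s^*$ is nonincreasing in $s$. An arrival of level at most $5u$ lowers $D^{\rm hi}$ by exactly one and $D^*$ by at most one. Any other arrival leaves $D^*$ unchanged and cannot raise $D^{\rm hi}$.

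**Step 4: an antichain.** Suppose that two kept sets $J\subsetneq J'\subseteq S$ both produce $\mathcal E_u$, at times $t$ and $t'$. Put $d=|J'\setminus J|$. For every $s\ge\max S_0$,
$$D_s^*(J')=D_s^*(J)-d,\qquad D_s^{\rm hi}(J')\ge D_s^{\rm hi}(J)-d.$$
In particular $G_s(J)\le G_s(J')$. Both $t-1$ and $t'$ are at least $\max S_0$.

Since $D^*_{t-1}(J')\le0$ and $D^*_{t'}(J')=1$, we have $t'<t-1$. Step 3 now gives
$$0<G_{t-1}(J)\le G_{t'}(J)\le G_{t'}(J')=0,$$
a contradiction.

The kept sets producing $\mathcal E_u$ thus form an antichain. The LYM inequality, $\sum_J\binom{u}{|J|}^{-1}\le1$, bounds its probability by the largest atom of $\mathrm{Bin}(u,\theta)$. By Fourier inversion, that atom is at most
$$\frac1{2\pi}\int_{\mathbb R}e^{-2u\theta(1-\theta)x^2/\pi^2}dx=\sqrt{\frac{\pi}{8u\theta(1-\theta)}}\le\frac1{\sqrt{\theta u}}.$$
Adding the exceptional probability from Step 1 proves the lemma. ∎

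**Proof of the upper bound.** Set
$$u_0=\lceil1600\max(m,1/\nu)\rceil,\qquad b=4u_0.$$
In (1), $\mathbb E(Q_1+Q_2)\le q(1+\log(b/m))\le q(\Lambda+9.8)$. Put $\mu=Mq$. It suffices to prove
$$\mathbb E[Q_3\mid\mathcal D]\le\tfrac{15}4\mu,\tag{3}$$
because $\frac{15}4\sqrt8<10.7$. From here on we condition on $\mathcal D$, which makes the candidates independent.

*Case 1: $7\mu\ge\nu$.* Here $\mu b\ge2800$. The count $N(k)$ has mean and variance at most $\mu k$. Also
$$Q_3\le\sup_{k>b}\frac{N(k)}k\le2\sup_{s\ge1}\frac{N(2^sb)}{2^sb}.$$
Bounding the supremum of the centered terms by the sum of their absolute values gives
$$\mathbb EQ_3\le2\mu+2\sum_{s\ge1}\sqrt{\mu/(2^sb)}\le3\mu.$$

*Case 2: $7\mu<\nu$.* Since $M\ge1$, we have $\nu=\beta$. Put $\theta=\beta/4$. For every $u$,
$$\mathbb P(\ell_i\le5u)\le1-\beta+5\mu\gamma_iu.$$
An irregular index must therefore have $5\mu\gamma_iu>3\beta/4$. There are at most $20\mu u/(3\beta)\le u$ such indices, so Lemma 11 applies for every $u$.

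Let $u_{s+1}=\lfloor5u_s/4\rfloor\ge1.24u_s$. Partition $(b,\infty)$ into the blocks $I_0=(4u_0,5u_0]$ and $I_s=(5u_{s-1},5u_s]$ for $s\ge1$. Then $I_s\subseteq(4u_s,5u_s]$. Since $\theta u_0\ge400$,
$$\sum_{s\ge0}\frac2{\sqrt{\theta u_s}}\le\frac{0.1}{1-1.24^{-1/2}}\le1.\tag{4}$$

Fix $j$, and compute all deficits with $\ell_j$ replaced by $\infty$. Call a time $t\ge0$ *open* if $D_t(k)\ge1$ for all $k\ge m$. The open times form an initial interval. Let $r_t$ be the largest $k\ge m$ with $D_t(k)\le1$, or $0$ if there is none. This is nondecreasing in $t$. The set
$$\mathcal L=\{r_t:1\le t\le T,\ t-1\text{ is open}\}$$
is independent of candidate $j$.

Suppose $j\in\mathcal R_\tau$ and $k_\tau>b$. Then $\tau-1$ is open. At levels $k\ge\ell_j$, feasibility at time $\tau$ is equivalent to $D_\tau(k)\le1$. Hence $k_\tau=r_\tau\in\mathcal L$. The contribution of $j$ to $Q_3$ is consequently at most
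$$\sum_{s:\,I_s\cap\mathcal L\ne\emptyset}\frac{\mathbf 1\{\ell_j^*\le5u_s\}}{4u_s}.$$
Its expectation is at most $\frac54\mu\gamma_j$ times the expected number of blocks meeting $\mathcal L$.

It remains to count these blocks. At most one time $t$ in the definition of $\mathcal L$ is not open. Among the blocks visited by $r_t$ at open times, consider any block $I_s$ other than the highest. Let $t'$ be the first time with $r_{t'}>5u_s$.

The time $t'$ is open. The level previously visited in $I_s$ therefore still has deficit 1 at times $t'-1$ and $t'$, and $\mathcal E_{u_s}$ occurs. So at most $2+\sum_s\mathbf 1\{\mathcal E_{u_s}\}$ blocks meet $\mathcal L$. By Lemma 11 and (4), the expected number is at most 3. Summing over $j$ proves (3). ∎

## Appendix E: Lower bound in Theorem 5

**The construction.** Let $0<\eta\le\beta<1$. Take $X$ uniform on $[0,1]$, $Y=\mathbf 1\{X>\beta\}$, $c_t=0$ and CLIP. Set $\hat\mu(x)=-x$ for $x\le\beta$ and $\hat\mu(x)=-\eta$ otherwise. The limiting $p$-value is $X$ for an unqualified candidate and $\eta$ for a qualified one.

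Say that a candidate has *nominal level* $a\in\mathbb N^+$ if its weight is $\eta/(q(a-\frac12))$. If qualified, it has entry level $a$.

Fix a finite *list* of nominal levels and a larger integer $A$. The stream begins with a *reservoir* of candidates with nominal levels $A,2A,3A,\dots$, and ends with the list. Make the reservoir as long as the total weight allows. The harmonic series diverges, so as $\eta\to0$ the reservoir's total weight tends to 1 and its largest weight tends to 0.

The reservoir has two properties:

- At each level $k$ it contributes at most $k/A$ qualified candidates.
- For $k<A$, its member $j$ has $\ell_j\le k$ with probability $q\gamma_jk$. Its counts $(\Pi(k))_{k<A}$ therefore converge in law to those of a Poisson process of rate $q$.

By the first property, a shortlist of size $k$ issued after $s$ list members have arrived satisfies
$$\mathrm{FDP}\ge1-s/k-1/A.\tag{5}$$

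**The bound.** Put $b=\lfloor1/\nu\rfloor$. If $b\le m$, then $\Lambda<3$ and there is nothing to prove. Otherwise use a list of $m-1$ ones followed by $m+1,\dots,b$.

For $m<h\le b$, consider the event that $\Pi(h-1)=0<\Pi(h)$ and that the first $h-1$ list members are qualified. These events are disjoint. On the $h$-th event, level $h$ is feasible once those members have arrived, and no level in $[m,h)$ is feasible by then. So (5) applies at $\tau_m$ with $s\le h-1$ and $k\ge h$, giving $\mathrm{FDP}\ge1/h-1/A$.

The limiting probability of this event is
$$(1-e^{-q})e^{-q(h-1)}(1-\beta)^{h-1}\ge q(1-2\nu h).$$
Letting $\eta\to0$ and then $A\to\infty$ gives
$$\sup\mathrm{FDR}(\tau_m)\ge q(H_b-H_m-2)\ge q\Big(\log\frac{b+1}{m+1}-2\Big)\ge q(\Lambda-3).\qquad∎$$

**Other stopping times.** The following adapts the example of Fischer, Xu and Ramdas. Use the same data law with $\eta=0$, so that qualified candidates have level 1. Stop when candidate 1 is selected, or at $T$. Let $\gamma_1\to1$ and then $T\to\infty$.

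For each $k\le\beta/q$, candidate 1 is unqualified with level $k$ with limiting probability $q$. It is then selected together with exactly $k-1$ qualified candidates. The limiting FDR is at least $qH_{\lfloor\beta/q\rfloor}$.

## Appendix F: Proof of Theorem 6

**Lower bound.** Use the construction of Appendix E with $\beta=\eta$. Put $h=\lfloor(1-q)m\rfloor$ and take $m<L<A$. The list has $h$ members of nominal level $m$, followed by $L$ members of nominal level $L$. As $\eta\to0$, all of them are qualified with probability tending to one, and the quota is then reached. Let $s$ and $k$ be as in (5) at time $\tau_m$.

If $s\le h$, then also $s\le(m-\Pi(m))_+$, since otherwise level $m$ would have been feasible earlier. Hence
$$1-s/k\ge\max\{q,\min(1,\Pi(m)/m)\}.$$

If $s>h$, then $\Pi(m)<qm$ and $k\ge L$. Level $L$ was infeasible one step earlier, so $s\le L-\Pi(L)$. Hence $1-s/k\ge\Pi(L)/L$.

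Let $\eta\to0$, $A\to\infty$ and $L\to\infty$, in that order. Since $\Pi(L)/L\to q$ in mean, the lower bound follows. It exceeds $q$ because $\mathbb P(P\ge m)>0$. Its order for large $m$ follows from the central limit theorem.

**Upper bound.** If the quota is not reached, then $\mathrm{FDP}_\tau\le Q_1$. If it is reached, every $K_j$ equals $m$, so $Q_1=N(m)/m$. In both cases,
$$\mathrm{FDP}_\tau\le Q_1+\sup_{k\ge m}\frac{N(k)}k-\frac{N(m)}m.$$
As $n\to\infty$, the oracle $p$-values converge almost surely to independent uniforms. By bounded convergence, we may evaluate the last two terms in that limit.

Define
$$S_k=\sum_j\min(q\gamma_j,1/m)\,\frac{\mathbf 1\{p_j^*\le q\gamma_jk\}}{\min(1,q\gamma_jk)}.$$
Then $S_k\ge N(k)/k$ for $k\ge m$, with equality at $m$. The sequence is deterministic for large $k$ and is a martingale as $k$ decreases. Also $\operatorname{Var}S_m\le q/m$.

A square-integrable martingale started at zero has expected maximum at most the standard deviation of its final value (Dubins and Schwarz 1988). Thus $\mathbb E[\max_{k\ge m}S_k-S_m]\le\sqrt{q/m}$. Adding $\mathbb EQ_1\le q$ completes the proof. ∎

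## Appendix G: Proof of Theorem 7

Fix $\varepsilon\in(0,1/2)$, and put $\lambda=(1-\varepsilon)q$ and $\delta=1-\rho$. Let $X$ be uniform on $[0,1]$, $\hat\mu(x)=-x$ and $Y\in\{0,1\}$. Let $\mathbb P(Y=0\mid X)$ equal $\lambda$ on an interval $J$ and 1 elsewhere. The limiting $p$-value is $F(X)$, where $F(x)=\mathbb P(X\le x,Y=0)$.

For a large integer $A$ and small $\delta$, choose $J$ so that $F(J)=[q\delta A,q\delta A^2]$. Then $\mathbb P(Y>0)=O(\delta A^2)$. The limiting $p$-value has density 1 below this interval, density $1/\lambda$ on it, and density at most $1/\lambda$ everywhere.

Let $T_1$ and $T$ be the first times at which the cumulative weight reaches $1-2\varepsilon$ and $1-\varepsilon/2$. Note that $T\delta=O_\varepsilon(1)$. We let $\delta\to0$ and then $A\to\infty$.

1. At levels $k<A$, only candidates to the left of $J$ enter. Their counts at $T_1$ converge to a Poisson process $\Pi$ of rate $a=q(1-2\varepsilon)$. The ballot theorem (Takács 1967) gives $\mathbb P(\exists k\in\mathbb N^+:\Pi(k)\ge k)=a$. So some level below $A$ is feasible at $T_1$ with probability tending to $a$.

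2. For $\delta\le\varepsilon^2$, we have $\mathbb EC_{T_1}(k)\le(1-\varepsilon)k$ for all $k$. By Chernoff's bound, some level $k\ge A$ is feasible at $T_1$ with probability at most $\sum_{k\ge A}((1-\varepsilon)e^\varepsilon)^k$, which tends to zero.

3. We have $\mathbb EC_T(A^2)\ge\frac{1-\varepsilon/2}{1-\varepsilon}A^2-O_\varepsilon(A)$. The variance is at most the mean, so level $A^2$ is feasible at $T$ with probability tending to one.

By item 3, $\mathcal R_{\tau_1}$ is nonempty with probability $1-o(1)$. By items 1 and 2, with probability at least $a-o(1)$ it is nonempty and lies entirely to the left of $J$, where everyone is unqualified.

Given the calibration data, the test covariates and all randomization, each candidate is unqualified with probability at least $\lambda$. Every rule in the statement therefore has FDR at least
$$a+(1-a)\lambda-o(1).$$
As $\varepsilon\to0$, the quantity $a+(1-a)\lambda$ tends to $2q-q^2$. ∎
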